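# Kernel Estimation of a Recurrent Event Rate under Arbitrary Within-Subject Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic normality of kernel estimators of a recurrent event rate was established by Chiang, Wang & Huang (2005) for bandwidths of order $n^{-1/5}$, under bounds on the product densities of the event process. We replace these bounds by conditions on the number $M$ of events observed on a subject. Censoring is independent, the rate is continuous and positive, and the events of a subject occur at distinct times but are otherwise arbitrarily dependent. If $EM^2<\infty$, the moment and least squares estimators are asymptotically normal, with the Poisson variance, at almost every time and for all bandwidths with $h\to0$ and $nh\to\infty$. For $h\asymp n^{-\gamma}$, $0<\gamma<1$, put $p=2/(1-\gamma)$. The studentized least squares estimator with a non-negative kernel is asymptotically normal at every time if $x^pP(M>x)\to0$. For Lipschitz kernels, the simultaneous bootstrap band for the smoothed rate is asymptotically exact under the weaker condition $x^p(\log x)^{-p/2}P(M>x)\to0$. For compactly supported kernels and interior times, each of the three conditions is also necessary: any count distribution with finite mean that violates it belongs to a process with a smooth rate for which the conclusion fails.

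**Keywords:** bootstrap; confidence band; heavy tails; independent censoring; kernel estimator; rate function; recurrent events

## 1. Introduction

The rate function describes how often events recur in a population without specifying how the events of one subject depend on each other. For the cumulative rate, inference that is robust to this dependence is well established (Lawless & Nadeau, 1995; Lin *et al.*, 2000). In this paper we ask how much of that robustness survives when the rate itself is estimated by smoothing.

Kernel smoothing of counting process intensities was studied by Ramlau-Hansen (1983). Chiang, Wang & Huang (2005), henceforth CWH, treated the rate function without a Poisson assumption. Their theorem 1 shows that two kernel estimators are asymptotically normal with the same variance as for a Poisson process. Their theorems 2 and 3 concern the bootstrap. The bandwidth is of order $n^{-1/5}$, and the proofs use bounded product densities of orders two and three. This excludes, for example, a relapse at a fixed lag after an earlier event, and every count distribution with an infinite third moment. Bouaziz *et al.* (2013) obtained risk bounds and adaptive bandwidths when the number of events is bounded. For the related problem of kernel regression with clustered data, Shimizu (2024) proved asymptotic normality assuming continuous joint densities up to order four within clusters.

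Simultaneous bands go back to Bickel & Rosenblatt (1973). They are now usually derived from Gaussian approximations for maxima (Chernozhukov *et al.*, 2014, 2017, 2026), and Wu *et al.* (2026) treat self-normalized maxima with few moments. When the bounds of Chernozhukov *et al.* (2017) or Wu *et al.* (2026) are applied with an envelope proportional to the event count, they require the largest count in the sample to be of smaller order than $\sqrt{nh}$. We show that the threshold for the band is the larger quantity $\sqrt{nh\log n}$.

Let $Y_i\in[0,T]$ be the censoring time of subject $i$, and let $N_i$ be the counting measure of the events observed on $[0,Y_i]$. Write $M_i=N_i([0,T])$ and $G(u)=P(Y_i\ge u)$. The subscript is dropped for a generic subject. We assume throughout:

**(A1)** The pairs $(N_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed, $N_i$ has no multiple points, and $E[dN_i(u)\mid Y_i]=\lambda(u)1\{Y_i\ge u\}\,du$.

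**(A2)** The rate $\lambda$ is continuous and positive on $[0,T]$, and $G(T)>0$.

Nothing is assumed about the joint law of the event times. At the bandwidth order $n^{-1/5}$ of CWH, and under the kernel conditions of section 2, our results are as follows.

| Conclusion | Condition on the count |
|---|---|
| Normality with the Poisson variance at almost every $t$ (both estimators) | $EM^2<\infty$ |
| Studentized normality at every $t$ (least squares, non-negative kernel) | $P(M>x)=o(x^{-5/2})$ |
| Exact bootstrap band for the smoothed rate (least squares, Lipschitz kernel) | $P(M>x)=o(x^{-5/2}(\log x)^{5/4})$ |

For compactly supported kernels and interior times, each condition is necessary for its conclusion to hold for all processes with a given count distribution. In particular, the simultaneous band needs strictly less than the validity of all pointwise intervals.

Section 2 defines the estimators and section 3 the bootstrap procedures. Section 4 states the theorems, section 5 gives examples, and section 6 discusses what remains open. Proofs are in the appendix.

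## 2. Estimation methods

Let $k_h(t,u;y)$ be a kernel weight with bandwidth $h$, adjusted for observation on $[0,y]$, and put $k_h(t,u)=k_h(t,u;T)$. With $\hat G(u)=n^{-1}\sum_i1\{Y_i\ge u\}$, the moment and least squares estimators of CWH are

$$
\hat\lambda_1(t)=\frac1{nh}\sum_{i=1}^n\frac{1\{Y_i\ge t\}}{\hat G(t)}\int k_h(t,u;Y_i)\,dN_i(u),\qquad
\hat\lambda_2(t)=\frac1{nh}\sum_{i=1}^n\int\frac{k_h(t,u)}{\hat G(u)}\,dN_i(u).
$$

Let $\psi(x)=(1+|x|)^{-2}$. The following conditions are understood to hold for all small $h$, with a constant $C$ free of $h$.

**(K1)** $|k_h(t,u;y)|\le C\psi((t-u)/h)$ and $\int_0^yk_h(t,u;y)\,du=h$. For $\hat\lambda_2$ this is required for $y=T$ and all $t$. For $\hat\lambda_1$ it is required at the time $t>0$ under study, for all $y\in[t,T]$.

**(K2)** The map $t\mapsto k_h(t,u)$ is Lipschitz, with $|\partial_tk_h(t,u)|\le Ch^{-1}\psi((t-u)/h)$ almost everywhere.

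**(K3)** $k_h(t,u;y)=K((t-u)/h)$ whenever $[t-h,t+h]\subset[0,y]$, where $K$ is Lipschitz, vanishes outside $[-1,1]$ and integrates to one.

Conditions (K1) and (K2) allow negative weights. They cover the polynomial boundary kernels (Gasser & Müller, 1979) built on the Gaussian density, which CWH use. Condition (K3) is needed only for the converse statements.

The estimators are centred at the smoothed rates

$$
\mu_1(t)=\frac1{hG(t)}E\Big[1\{Y\ge t\}\int_0^Yk_h(t,u;Y)\lambda(u)\,du\Big],\qquad
\mu_2(t)=\frac1h\int_0^Tk_h(t,u)\lambda(u)\,du .
$$

These do not involve the dependence structure, so the usual bias expansions apply when $\lambda$ is smooth. The Poisson variances are

$$
\sigma_1^2(t)=\frac{\lambda(t)}{hG(t)^2}E\Big[1\{Y\ge t\}\int_0^Yk_h(t,u;Y)^2du\Big],\qquad
\sigma_2^2(t)=\frac{\lambda(t)}h\int_0^T\frac{k_h(t,u)^2}{G(u)}\,du .
$$

By (K1) and the Cauchy–Schwarz inequality, both are bounded above and away from zero. At continuity points of $G$ they are asymptotically the variances of CWH.

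## 3. Bootstrap methods

Whole subjects are resampled, as in Efron (1979) and CWH. Let $W_i$ be the number of times subject $i$ is drawn in $n$ draws with replacement. A star marks a quantity recomputed from the resample, and $P^*$ is probability given the data.

### 3.1. Standard errors

For the least squares estimator we use

$$
\hat s(t)=\frac1{nh}\Big\{\sum_{i=1}^n\Big(\int\frac{|k_h(t,u)|}{\hat G(u)}\,dN_i(u)\Big)^2\Big\}^{1/2},
$$

and we put

$$
Z_n(t)=\frac{\hat\lambda_2(t)-\mu_2(t)}{\hat s(t)},\qquad Z_n^*(t)=\frac{\hat\lambda_2^*(t)-\hat\lambda_2(t)}{\hat s(t)} .
$$

For a non-negative kernel, $\hat s$ is the uncentred subject-level standard error. For a signed kernel, the absolute value prevents nearby events of one subject from cancelling.

### 3.2. Confidence bands

Fix $\alpha\in(0,1)$ and a closed interval $\mathcal T\subset[0,T]$ of positive length. Let $D_n=\sup_{\mathcal T}|Z_n|$ and $D_n^*=\sup_{\mathcal T}|Z_n^*|$, and let $q_n^*$ be the $(1-\alpha)$ quantile of $D_n^*$ under $P^*$. The band is

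$$
\hat\lambda_2(t)\pm q_n^*\hat s(t),\qquad t\in\mathcal T. \tag{1}
$$

Subtracting the difference between the second and fourth order estimators at a common bandwidth yields the fourth order estimator. Bias correction of this kind is therefore covered by using a fourth order kernel in (1). The standard error then includes the variability of the correction, following the idea of Calonico *et al.* (2018).

## 4. Asymptotic properties

Let $m_t(r)=E[N(I)\{N(I)-1\}]$ with $I=[t-r,t+r]$. Call $t$ *regular* if $m_t(r)=o(r)$ as $r\downarrow0$. A bounded second order product density gives $m_t(r)=O(r^2)$ at every $t$. The next lemma is a second moment counterpart of Dobrushin's lemma on orderliness (Daley & Vere-Jones, 2003, section 3.3).

**Lemma 1.** *If $EM^2<\infty$, then Lebesgue almost every $t$ is regular.*

*Proof.* See appendix.

Call a bandwidth sequence *admissible* if $h\to0$ and $nh\to\infty$. Let $\Phi$ be the standard normal distribution function.

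**Theorem 1.** *Assume (A1), (A2) and (K1).*

*(a) Let $EM^2<\infty$. At every regular $t\in(0,T]$, hence at almost every $t$, for every admissible bandwidth sequence and for $j=1,2$,*

$$
\sup_z\Big|P\Big(\frac{\sqrt{nh}\,\{\hat\lambda_j(t)-\mu_j(t)\}}{\sigma_j(t)}\le z\Big)-\Phi(z)\Big|\to0, \tag{2}
$$

$$
\sup_z\Big|P^*\Big(\frac{\sqrt{nh}\,\{\hat\lambda_j^*(t)-\hat\lambda_j(t)\}}{\sigma_j(t)}\le z\Big)-\Phi(z)\Big|\xrightarrow{p}0. \tag{3}
$$

*(b) Let $EM^2<\infty$ and let (K3) hold with $K\ge0$ and $K(0)>0$. If (2) holds for $j=2$ at some $t\in(0,T)$ for all admissible sequences, then $t$ is regular.*

*(c) Let (K3) hold. Fix an admissible sequence and a law $F$ on $\{0,1,\dots\}$ with finite mean and infinite variance. There is an uncensored process with constant rate and $M\sim F$ such that $\sqrt{nh}\{\hat\lambda_j(t)-c_n\}$ is not tight for any $t\in(0,T)$, either $j$, or any constants $c_n$.*

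*Proof.* See appendix.

The moment bounds used by CWH imply that $EM^2<\infty$ and that every $t$ is regular. For kernels obeying (K1), part (a) therefore contains their theorems 1 and 2. The exceptional null set depends on neither the kernel nor the bandwidth.

At an irregular time the Poisson variance can be wrong, and studentization is needed. From now on we assume:

**(A3)** $h\asymp n^{-\gamma}$ for some $\gamma\in(0,1)$. We put $p=2/(1-\gamma)$, so that $p>2$.

**Theorem 2.** *Assume (A1)–(A3) and (K1).*

*(a) Suppose that $k_h\ge0$ and*

$$
x^pP(M>x)\to0\qquad(x\to\infty). \tag{4}
$$

*Then $\sup_{t\in[0,T]}\sup_z|P(Z_n(t)\le z)-\Phi(z)|\to0$. Moreover, $\sup_z|P^*(Z_n^*(t_n)\le z)-\Phi(z)|\xrightarrow{p}0$ for every sequence $t_n\in[0,T]$.*

*(b) Let (K3) hold, and let $F$ be a count distribution with finite mean that violates (4). For any $t_0\in(0,T)$ and $z,\varepsilon>0$, there is an uncensored process with $M\sim F$ and a positive $C^\infty$ rate such that $\liminf_nP(|Z_n(t_0)|\le z)<\varepsilon$.*

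*Proof.* See appendix.

Part (a) is a direct application of Lindeberg's theorem. Its interest lies in being exactly sharp and in the contrast with the next result.

**Theorem 3.** *Assume (A1)–(A3), (K1) and (K2).*

*(a) Suppose that*

$$
x^p(\log x)^{-p/2}P(M>x)\to0\qquad(x\to\infty). \tag{5}
$$

*Then*

$$
\sup_z|P^*(D_n^*\le z)-P(D_n\le z)|\xrightarrow{p}0,\qquad \frac{q_n^*}{\sqrt{2\log(1/h)}}\xrightarrow{p}1,
$$

*and the band (1) contains $\mu_2$ on all of $\mathcal T$ with probability tending to $1-\alpha$. The same coverage holds for $\lambda$ if $\sup_{\mathcal T}|\mu_2-\lambda|=o((nh\log n)^{-1/2})$.*

*(b) Let (K3) hold and $\mathcal T\subset(0,T)$. Let $F$ be a count distribution with finite mean that violates (5). For any $\varepsilon>0$, there is an uncensored process with $M\sim F$ and a positive $C^\infty$ rate, constant near $\mathcal T$, such that $\liminf_nP(D_n\le q_n^*)<\varepsilon$.*

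*Proof.* See appendix.

If $\lambda$ has a bounded fourth derivative, the usual fourth order kernels have bias $O(h^4)$. The band then covers $\lambda$ itself for every $\gamma\in(1/9,1)$, including $\gamma=1/5$.

Condition (5) permits subjects whose contribution exceeds the Poisson standard deviation of the whole sample, and normality can fail where their events fall. Their total number of events is limited, however, so they affect only a power of $\log n$ of the roughly $1/h$ windows. The proof shows that the maximum is attained elsewhere.

## 5. Examples

*An irregular time.* Let $U$ be uniform on $(0,T/2)$, and let an uncensored subject have events at $U$ and $T-U$. The rate is constant and every $t\ne T/2$ is regular. At $T/2$, a symmetric kernel gives twice the Poisson variance. The null set in theorem 1 is thus unavoidable even for bounded counts. Theorems 2(a) and 3(a) both apply.

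*Bursts.* Let a subject have a random number of episodes, each containing a random number of events at arbitrary positive gaps, possibly deterministic. Product densities need not exist. Given (A1) and (A2), only the distribution of the total count has to be checked.

*A valid band with an invalid interval.* Take $\gamma=1/5$ and $P(M>x)\sim cx^{-5/2}$. Then (5) holds and (4) fails. For the process in theorem 2(b), the pointwise interval at $t_0$ has very small coverage along a subsequence. By theorem 3(a), the simultaneous band over an interval containing $t_0$ is nevertheless asymptotically exact.

## 6. Discussion

Under (A1) and (A2), the tail of the event count determines whether normal and bootstrap inference can be guaranteed whatever the dependence within subjects. The necessity statements refer to all processes with a given count distribution. A particular process may behave well under weaker conditions.

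Theorems 2 and 3 cover only the least squares estimator. All bandwidths are non-random, the law of the process is fixed as $n$ grows, and no rate is given for the coverage error. Bands for the moment estimator and data-driven bandwidths remain to be studied at this level of generality.

## Appendix

Positive constants $c,C$ do not depend on $n$. The symbol $\sum_{u\ne v}$ denotes a sum over ordered pairs of distinct events of $N$. Orders in probability refer to the joint law of the data and the resample. By Markov's inequality they also hold under $P^*$, in probability.

### Preliminaries

For $j=1$ let $g(u,Y)=1\{Y\ge t\}k_h(t,u;Y)/G(t)$, and for $j=2$ let $g(u,Y)=k_h(t,u)/G(u)$. Put

$$
X(t)=\int g\,dN,\qquad A(t)=\int|g|\,dN,\qquad R(t)=\int\psi\Big(\frac{t-u}h\Big)dN(u).
$$

Then $EX=h\mu_j$, $|X|\le A\le CR\le CM$ and $ER\le Ch$. By the Dvoretzky–Kiefer–Wolfowitz inequality and $G(T)>0$,

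$$
\theta_n:=\sup_u\big(|G/\hat G-1|+|G/\hat G^*-1|\big)=O_p(n^{-1/2}).
$$

With $V^2=\sum_iA_i^2$, we have for all $t$

$$
\Big|nh\hat\lambda_j-\sum_iX_i\Big|\le\theta_n\sum_iA_i,\qquad
\Big|nh\hat\lambda_j^*-\sum_iW_iX_i\Big|\le\theta_n\sum_iW_iA_i,\qquad
|nh\hat s-V|\le\theta_nV, \tag{6}
$$

the last bound being for $j=2$. At any non-random sequence of times, the first two bounds are $O_p(n^{1/2}h)=o_p(\sqrt{nh})$.

**Lemma 2.** *For each $n$ let $X_1,\dots,X_n$ be independent copies of $X$, and let $s^2=nEX^2$. Suppose $(EX)^2=o(EX^2)$ and $nE[X^2;|X|>\varepsilon s]=o(s^2)$ for all $\varepsilon>0$. Then $\sum_iX_i^2/s^2\to1$ in probability, and $\sum_i(X_i-EX)/s$ is asymptotically standard normal. So is $\sum_i(W_i-1)X_i/s$ under $P^*$, in probability.*

*Proof.* The first two claims follow from the weak law for triangular arrays and Lindeberg's theorem. Also $\max_i|X_i|/s\to0$ and $n\bar X^2/s^2\to0$ in probability. The conditional Berry–Esseen bound for the bootstrap sum is at most $C\max_i|X_i|/\{\sum_i(X_i-\bar X)^2\}^{1/2}$, which tends to zero in probability. ∎

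We use Bernstein's inequality in the following form (Boucheron *et al.*, 2013, chapter 2). A sum of independent centred variables, each bounded by $B$ and with total variance $v^2$, exceeds $v\sqrt{2x}+Bx/3$ in absolute value with probability at most $2e^{-x}$.

**Lemma 3.** *Let $f_1,\dots,f_n$ be independent copies of $f$, independent of $(W_i)$, with $|f|\le B$. Let $v^2=n\operatorname{Var}f$ and $x\ge1$. With probability at least $1-8e^{-x}$,*

$$
\max\Big\{\Big|\sum_i(f_i-Ef)\Big|,\Big|\sum_i(W_i-1)f_i\Big|\Big\}\le v\sqrt{2x}+CBx,\qquad
\Big|\Big(\sum_if_i^2\Big)^{1/2}-(nEf^2)^{1/2}\Big|\le CB\sqrt x,
$$

*where $C$ is an absolute constant.*

*Proof.* The bound on $\sum_i(f_i-Ef)$ is Bernstein's inequality. With $w^2=nEf^2$, the same inequality gives $|\sum_if_i^2-w^2|\le Bw\sqrt{2x}+B^2x$. The last claim follows by treating $w\ge B\sqrt x$ and $w<B\sqrt x$ separately. Applied to $f-Ef$, that claim bounds the conditional variance of the bootstrap sum by $(v+CB\sqrt x)^2$. A conditional use of Bernstein's inequality completes the proof. ∎

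### Proof of lemma 1

For $\eta>0$ define the finite measure $\nu_\eta(B)=E\sum_{u\ne v}1\{u\in B,\ |u-v|<\eta\}$. A Lebesgue null set almost surely contains no event, so $\nu_\eta$ has a density $f_\eta$. The events are distinct and $EM^2<\infty$, so dominated convergence gives $\int f_\eta\to0$ as $\eta\downarrow0$.

For $2r<\eta$ we have $m_t(r)\le\nu_\eta([t-r,t+r])$. Lebesgue's differentiation theorem yields

$$
\limsup_{r\downarrow0}\frac{m_t(r)}{2r}\le\inf_{l\ge1}f_{1/l}(t)
$$

for almost every $t$. The right side has integral zero. ∎

### Proof of theorem 1

*(a)* Let $U(t)=\sum_{u\ne v}\psi((t-u)/h)\psi((t-v)/h)$. Since

$$
\psi(x)\psi(y)\le\psi(\max(|x|,|y|))=\int_{\max(|x|,|y|)}^\infty2(1+s)^{-3}ds,
$$

we have $EU(t)\le2\int_0^\infty m_t(hs)(1+s)^{-3}ds$. Regularity and $EM^2<\infty$ give $m_t(r)\le Cr$ for all $r>0$. Hence $EU(t)=o(h)$ by dominated convergence.

Now $|X^2-\int g^2dN|\le CU$. By (A1) and the continuity of $\lambda$, $E\int g^2dN=h\sigma_j^2+o(h)$. Thus $EX^2=h\sigma_j^2+o(h)$, while $(EX)^2=O(h^2)$.

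Because $\psi\le1$, we have $R^2\le R+U$, so $R^2\le2U$ on $\{R>2\}$. For a fixed large $C$ it follows that $E[X^2;|X|>C]=o(h)$. As $nh\to\infty$, the conditions of lemma 2 hold. That lemma and (6) give (2) and (3).

*(b)* Suppose $m_t(r_l)\ge cr_l$ for some $r_l\downarrow0$. Choose $\eta>0$ with $K\ge K(0)/2$ on $[-\eta,\eta]$, and put $h_l=r_l/\eta$. At bandwidth $h_l$, non-negativity of $K$ gives

$$
EX^2\ge E\int g^2dN+\tfrac14K(0)^2m_t(r_l).
$$

Therefore $\rho_l^2:=\operatorname{Var}X/(h_l\sigma_2^2)$ has $\liminf\rho_l>1$.

For each fixed $l$ the ordinary central limit theorem applies. Choose increasing $n_l\ge l/h_l$ such that the standardized sum of $n_l$ copies of $X$ is within $1/l$ of $\Phi$ in Kolmogorov distance. The sequence $h=h_l$ for $n_l\le n<n_{l+1}$ is admissible. By (6), the probability in (2) equals $\Phi(z/\rho_l)+o(1)$ along $n_l$, so (2) fails.

*(c)* Write $h(n)$ for the given bandwidth. Choose $\kappa,\eta>0$ such that $K\ge\kappa$ on an interval of length $2\eta$. Partition the positive integers into finite sets $B_l$ with $E[M^2;M\in B_l]\ge l$. Choose increasing $n_l$ with $h(n_l)<T$ and $\|K\|_\infty^2(\max B_l)^2\le n_lh(n_l)$. Put $w_m=\eta h(n_l)$ for $m\in B_l$.

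Let $Y=T$ and $M\sim F$, and let $U_0$ be uniform on $[0,T)$, independent of $M$. Place the events at $U_0+iw_M/M$ modulo $T$, for $i=1,\dots,M$. They are distinct and each is uniform, so the rate is constant. Fix $t\in(0,T)$. For large $n$, both estimators equal $\sum_iX_i/(nh)$.

Take $n=n_l$ with $l$ large. Given $M\in B_l$, we have $X^2\le nh$, and $X\ge\kappa M$ with probability at least $\eta h/T$. Hence

$$
nE\min\{1,X^2/(nh)\}\ge\kappa^2\eta l/T\to\infty. \tag{7}
$$

Suppose tightness held, and let $\varphi_n$ be the characteristic function of $X/\sqrt{nh}$. Then $|\varphi_n(s)|^{2n}\ge1/2$ on some fixed interval $[0,s_0]$, so $n(1-|\varphi_n(s)|^2)\le\log2$ there. Integration over $s$ shows that $nE\min\{1,(X-X')^2/(nh)\}$ is bounded, where $X'$ is an independent copy of $X$. Since $P(X'=0)\to1$, this contradicts (7). ∎

### Proof of theorem 2(a)

Take any sequence $t_n$. As $k_h\ge0$, we have $EX^2\ge E\int g^2dN\ge ch$, while $(EX)^2\le Ch^2$. Condition (4) implies $E[M^2;M>x]=o(x^{2-p})$. Also $(nh)^{p/2}\asymp n$. With $s^2=nEX^2$,

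$$
nE[X^2;X>\varepsilon s]\le CnE[M^2;M>c\varepsilon\sqrt{nh}]=o(nh)=o(s^2).
$$

Here $A=X$, so lemma 2 and (6) give both limits at $t_n$. The sequence is arbitrary, which gives uniformity in $t$. ∎

### Proof of theorem 3(a)

We use two results of Chernozhukov *et al.* (2017, proposition 2.1, section 4.2 and lemma A.1). Consider $n$ independent and identically distributed centred vectors in $\mathbb R^d$, $d\ge3$. Suppose their coordinates have variances in $[1/2,1]$ and are bounded by $B_n$. Let $\Gamma$ be a centred Gaussian vector with the same covariance matrix.

- **(G1)** If $B_n^2\log^7(dn)/n\to0$, the law of $n^{-1/2}$ times their sum approaches that of $\Gamma$ uniformly over rectangles. The same holds, in probability, for the centred empirical bootstrap version.
- **(G2)** (Nazarov's inequality.) For all $z$ and $\varepsilon>0$, $P(z<\|\Gamma\|_\infty\le z+\varepsilon)\le C\varepsilon\sqrt{\log d}$.

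Separating large observations and conditioning on them is a standard device, used for instance by Wu *et al.* (2026). What is specific here is the use of the bound on the total count in steps 3 to 5. All estimates below are uniform in $t\in\mathcal T$.

**Step 1: separating the heavy subjects.** Put

$$
L=\log(1/h),\qquad b=\sqrt{nhL},\qquad\tau=\sqrt{nh}\,L^{-5}.
$$

Condition (5) implies $EM^2<\infty$. Since $b^p\asymp nL^{p/2}$, it also gives $nP(M>yb)\le o(1)\,y^{-p}(1+\log_+y)^{p/2}$ uniformly in $y\ge L^{-6}$. Integrating, we find $\varepsilon_n\to0$ such that

$$
nP(M>yb)\le\varepsilon_ny^{-p},\qquad nE[M;M>yb]\le\varepsilon_nby^{1-p}\qquad(L^{-6}\le y\le1). \tag{8}
$$

Let $H=\{i:M_i>\tau\}$ be the set of *heavy* subjects. By (8), $E|H|\le L^{6p}$ for large $n$, and

$$
\Pi:=\sum_{i\in H}M_i+nE[M;M>\tau]=O_p(bL^{6p})=o_p(nh). \tag{9}
$$

Replace each heavy subject by a fresh draw from $P'=P(\,\cdot\mid M\le\tau)$, and mark the resulting sample by primes. It consists of $n$ independent draws from $P'$. It is independent of $H$ and of the data of the heavy subjects. For large $n$, $E'\le2E$ on non-negative variables.

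Define $S=\sum_i(X_i-EX)$ and $S^*=\sum_i(W_i-1)X_i$. Let $S'$, $S'^*$ and $V'$ be the analogues of $S$, $S^*$ and $V$ for the primed sample, with $S'$ centred by $E'$. Put

$$
S_H=\sum_{i\in H}X_i-nE[X;M>\tau],\qquad S_H^*=\sum_{i\in H}(W_i-1)X_i,\qquad V_H^2=\sum_{i\in H}A_i^2 .
$$

The replacements have $O_p(L^{6p})$ events in total. Since $P(W_i\ge m)\le1/m!$, we have $\max_iW_i=O_p(L)$. Moreover $E[X;M\le\tau]=P(M\le\tau)E'X$. Consequently

$$
S=S'+S_H+O_p(L^{6p+1}),\quad S^*=S'^*+S_H^*+O_p(L^{6p+1}),\quad V=(V'^2+V_H^2)^{1/2}+O_p(L^{6p+1}). \tag{10}
$$

Let $s(t)^2=nE'A(t)^2$. From $A^2\ge\int g^2dN$, (K1) and (8),

$$
s(t)^2\ge nE\int g^2dN-CnE[M;M>\tau]\ge cnh .
$$

Finally, put $\zeta=S'/s$ and $\zeta^*=S'^*/s$. Note that $\operatorname{Var}\zeta(t)\le1$.

**Step 2: a grid adapted to the dependence.** Divide $\mathcal T$ into $r\asymp1/h$ *blocks* of equal length between $h$ and $2h$. Let $t_1,\dots,t_r$ be their left endpoints, and put $R_j=R(t_j)$. Then $R(t)\le CR_j$ on block $j$, and

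$$
\sum_jR_j\le CM. \tag{11}
$$

By (K2), for $t'<t$,

$$
|X(t)-X(t')|+|A(t)-A(t')|\le\frac Ch\int_{t'}^tR(v)\,dv. \tag{12}
$$

Divide block $j$ into $d_j=\lceil L^5\{1+(ER_j^2/h)^{1/2}\}\rceil$ equal *cells*. Let $\mathcal D$ be the set of left endpoints of the cells, and let $\pi t$ be the left endpoint of the cell containing $t$. By (11), $\sum_jER_j^2\le C$. Together with the Cauchy–Schwarz inequality, this gives

$$
\max_jd_j\le CL^5h^{-1/2},\qquad|\mathcal D|\le CL^5h^{-1}. \tag{13}
$$

Within a cell of block $j$, the left side of (12) is at most $CR_j/d_j$. Hence

$$
nE'\{X(t)-X(\pi t)\}^2\le C\tau^2,\qquad|s(t)-s(\pi t)|\le C\tau .
$$

Place a net of mesh $n^{-4}$ in each cell, using $O(n^4)$ points in all. At these points apply lemma 3 under $P'$, with $B=C\tau$ and $x=5\log n$, to $X(t)$, $A(t)$ and $X(t)-X(\pi t)$. By (12), moving off the net changes $S'$, $S'^*$, $V'$, $s$ and $\sum_iA_i'$ by at most $Cn\tau n^{-4}/h=o(1)$. Using also $nE'A\le Cnh$ and $s^2\le C\tau nh$, we obtain

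$$
V'/s=1+O_p(L^{-4}),\qquad\sum_iA_i'=O_p(nh),\qquad|\zeta|+|\zeta^*|=O_p(\sqrt L), \tag{14}
$$

$$
|\zeta(t)-\zeta(\pi t)|+|\zeta^*(t)-\zeta^*(\pi t)|=O_p(L^{-4}). \tag{15}
$$

**Step 3: the maximum for the primed sample.** Let $\mathcal D_1=\{t\in\mathcal D:\operatorname{Var}\zeta(t)\ge1/2\}$, and put

$$
D'=\max_{\mathcal D_1}|\zeta|,\qquad D'^*=\max_{\mathcal D_1}|\zeta^*| .
$$

Let $\Gamma$ be a centred Gaussian vector with the covariance of $\zeta$ on $\mathcal D_1$. We claim that

$$
\|\Gamma\|_\infty/\sqrt{2L}\xrightarrow{p}1. \tag{16}
$$

The upper bound follows from (13) and a union bound.

For the lower bound, recall $U(t)$ from the proof of theorem 1. One of any two events $u,v$ lies at distance at least $|u-v|/2$ from $t_j$. Therefore

$$
\sum_jEU(t_j)\le CE\sum_{u\ne v}\psi\Big(\frac{u-v}{2h}\Big)\to0
$$

by dominated convergence. So $EU(t_j)=o(h)$ uniformly over all but $o(r)$ indices. Since $A^2-X^2\le CU$ and $(E'X)^2\le Ch^2$, we get $\operatorname{Var}\zeta(t_j)\to1$ uniformly over these indices.

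By (11) we also have

$$
\sum_{j,l}|\operatorname{Cov}\{\zeta(t_j),\zeta(t_l)\}|\le\frac Ch\sum_{j,l}(ER_jR_l+h^2)\le\frac Ch .
$$

Fix $\varepsilon\in(0,1/2)$. Join two of the retained indices if their covariance exceeds $\varepsilon$ in absolute value. The graph has at least $c/h$ vertices and at most $C/(\varepsilon h)$ edges. By Turán's theorem it has an independent set of size at least $c\varepsilon/h$.

For large $n$, distinct members of this set satisfy $E\{\Gamma(t_j)-\Gamma(t_l)\}^2\ge2(1-2\varepsilon)$. The Sudakov–Fernique comparison with independent normal variables gives

$$
E\|\Gamma\|_\infty\ge(1-o(1))\sqrt{2(1-2\varepsilon)L}.
$$

By Gaussian concentration, $\operatorname{Var}\|\Gamma\|_\infty\le1$. This proves (16).

Now apply (G1) to the vectors $\sqrt n\,(X_i'-E'X)/s$ on $\mathcal D_1$. We may take $B_n=C\sqrt nL^{-5}$, so that $B_n^2\log^7(dn)/n=O(L^{-3})$. With $\Psi_n$ the distribution function of $\|\Gamma\|_\infty$,

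$$
\sup_z|P(D'\le z)-\Psi_n(z)|\to0,\qquad\sup_z|P^*(D'^*\le z)-\Psi_n(z)|\xrightarrow{p}0. \tag{17}
$$

Here $P^*$ also conditions on the replacements, which does not affect the conditional law of $D_n^*$.

**Step 4: the heavy subjects.** We first show that

$$
|S_H(t)|\le O_p(\log L)\,V_H(t)+o_p(b). \tag{18}
$$

Put $y_l=2^{-l}b$. Let $l_1=O(\log L)$ be the largest $l$ with $y_l>\tau$. Choose $l_0\le l_1$ tending to infinity so slowly that $\varepsilon_n2^{pl_0}\to0$. By (8), with probability tending to one no subject has $M_i>y_{l_0}$. Such subjects contribute $o(b)$ to the centring term of $S_H$.

For $l_0\le l\le l_1$, let $J_l$ be the indicator of $\max(\tau,y_l/2)<M\le y_l$. Let $S_l$ and $V_l$ be the versions of $S$ and $V$ formed from $XJ_l$ and $AJ_l$. For an interval $I$, put $\omega(I)=J_lh^{-1}\int_IR(v)\,dv$. Then $\omega(I)\le Cy_l$, and (8) gives $nE\omega(\mathcal T)\le Cy_l2^{pl}$. The measure $nE\omega$ has no atoms. So $\mathcal T$ splits into at most $C2^{pl}$ intervals $I$, with left endpoints $t_I$, each satisfying $nE\omega(I)\le y_l$.

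Apply lemma 3, with $B=Cy_l$ and $x=(p+1)l$, to $\omega(I)$, $X(t_I)J_l$ and $A(t_I)J_l$. Outside an event of probability $Ce^{-l}$, for every $I$,

$$
\sum_i\omega_i(I)\le Cly_l,\qquad|S_l(t_I)|\le C\sqrt l\,V_l(t_I)+Cly_l .
$$

The second bound uses $n\operatorname{Var}\{X(t_I)J_l\}\le nE\{A(t_I)^2J_l\}\le\{V_l(t_I)+Cy_l\sqrt l\}^2$.

By (12), $S_l$ and $V_l$ vary by at most $Cly_l$ within $I$. Hence

$$
|S_l(t)|\le C\sqrt l\,V_l(t)+Cl^{3/2}y_l\qquad\text{for all }t\in\mathcal T .
$$

Now sum over $l$. The exceptional probabilities add up to $o(1)$, and $\sum_{l\ge l_0}l^{3/2}y_l=o(b)$. The Cauchy–Schwarz inequality gives $\sum_l\sqrt l\,V_l\le l_1V_H$. This proves (18).

Next call block $j$ *affected* if

$$
\sum_{i\in H}R_i(t_j)+nE[R_j;M>\tau]>\tau .
$$

By (9) and (11), the number of affected blocks is at most $C\Pi/\tau=O_p(L^{6p+6})$. On the unaffected blocks,

$$
|S_H|+V_H\le C\tau,\qquad|S_H^*|=O_p(L\tau). \tag{19}
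$$

On the affected blocks take a net of mesh $hL^{-6p-3}$. With probability tending to one it has at most $L^{12p+10}$ points. By (9) and (12), moving off this net changes $S_H^*$ and $V_H$ by $o_p(\sqrt{nh})$.

Given the data, $S_H^*(t)$ is a sum of $n$ independent centred variables bounded by $2V_H(t)$, with total variance at most $V_H(t)^2$. Bernstein's inequality with $x=(12p+11)\log L$ and a union bound give, on the affected blocks,

$$
|S_H^*(t)|\le O_p(\log L)\{V_H(t)+\sqrt{nh}\}. \tag{20}
$$

**Step 5: location of the maximum.** Let $\mathcal D_2$ consist of the points of $\mathcal D$ in affected blocks. By (13), $|\mathcal D_2|\le h^{-1/2}L^{6p+12}$ with probability tending to one. This set is determined by the heavy subjects, so it is independent of the primed sample and of $(W_i)$.

Apply lemma 3 on $\mathcal D_2$, conditionally on the heavy subjects, with $v\le s$ and $x=L/2+(6p+13)\log L$. Apply it also on $\mathcal D\setminus\mathcal D_1$, with $v\le s/\sqrt2$ and $x=L+6\log L$. In view of (16) and (17), with probability tending to one,

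$$
\max_{\mathcal D_2\cup(\mathcal D\setminus\mathcal D_1)}\max(|\zeta|,|\zeta^*|)\le1.1\sqrt L,\qquad\min(D',D'^*)\ge1.3\sqrt L. \tag{21}
$$

On unaffected blocks, (10), (14), (15) and (19) give

$$
S(t)/V(t)=\zeta(\pi t)+O_p(L^{-3}),\qquad S^*(t)/V(t)=\zeta^*(\pi t)+O_p(L^{-3}).
$$

Everywhere we have $V\ge(1-o_p(1))\max(s,V_H)$. On affected blocks, (18) and (20) therefore show that $S_H/V$ and $S_H^*/V$ are $o_p(\sqrt L)$. By (10), (15) and (21), both $|S|/V$ and $|S^*|/V$ are at most $1.2\sqrt L$ there, with probability tending to one. It follows that

$$
\sup_{\mathcal T}|S|/V=D'+O_p(L^{-3}),\qquad\sup_{\mathcal T}|S^*|/V=D'^*+O_p(L^{-3}).
$$

By (9) and (14), $\sum_iA_i=O_p(nh)$. So (6) shows that $Z_n-S/V$ and $Z_n^*-S^*/V$ are $O_p(L\sqrt h)$. Hence

$$
D_n=D'+O_p(L^{-3}),\qquad D_n^*=D'^*+O_p(L^{-3}).
$$

By (G2), errors of order $o_p(L^{-1/2})$ do not affect (17). Thus (17) holds for $D_n$ and $D_n^*$, which proves the first assertion.

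The function $\Psi_n$ is continuous. For every small $\delta>0$, the quantile $q_n^*$ therefore lies between the $(1-\alpha-\delta)$ and $(1-\alpha+\delta)$ quantiles of $\Psi_n$ with probability tending to one. This gives $P(D_n\le q_n^*)\to1-\alpha$ and, by (16), $q_n^*/\sqrt{2L}\to1$ in probability.

Finally, $\inf_{\mathcal T}\hat s\ge c(nh)^{-1/2}$ with probability tending to one. Under the stated bias condition, replacing $\mu_2$ by $\lambda$ changes $D_n$ by $o_p(L^{-1/2})$, and (G2) applies again. ∎

### Proof of theorems 2(b) and 3(b)

For theorem 2 put $\beta_n=\sqrt{nh}$ and $\mathcal T=\{t_0\}$. For theorem 3 put $\beta_n=\sqrt{nh\log n}$ and take any $t_0\in\mathcal T$.

In either case, failure of the tail condition implies $\limsup_n nP(M>\beta_n)>0$. To see this, take $x_l\to\infty$ along which the expression in (4) or (5) stays away from zero. Take the largest $n$ with $\beta_n\le x_l$. Then $\beta_n\asymp x_l$, and $nP(M>\beta_n)\ge nP(M>x_l)\ge c$.

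Thus, for any sufficiently small $a>0$, there are infinitely many $n$ with $P(M>\beta_n)\ge2a/n$.

**Construction.** Fix a closed interval $\mathcal U\subset(0,T)$ containing $\mathcal T$ in its interior. Fix $\lambda_0>0$ with $\lambda_0|\mathcal U|<P(M\ge1)/2$. Let $\lambda$ be a positive $C^\infty$ function that equals $\lambda_0$ on $\mathcal U$ and has integral $EM$. Choose $\kappa>0$ and an interval $[x_1,x_2]$ not containing zero on which $K\ge\kappa$.

Select sample sizes $n_1<n_2<\cdots$ among those found above. Let $h_l$ be the bandwidth at $n_l$, and put

$$
m_l=\lfloor\beta_{n_l}\rfloor,\qquad I_l=t_0-h_l[x_1,x_2],\qquad c_l=\frac{am_l}{n_l|I_l|}.
$$

Note that $c_l\to0$ and $m_l/n_l\to0$. By making the sequence start late and grow fast, we can ensure that:

- $n_{l+1}\ge2n_l$, $\ 2a/n_1<P(M\ge1)/2$, $\ I_l\subset\mathcal U$ and $c_l\le\lambda_0/2$;
- for $j<l$, the interval $I_j$ does not meet $[t_0-h_l,t_0+h_l]$, and $m_j\le\log n_l$;
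- $\sum_{j>l}m_j/n_j=o(m_l/n_l)$.

Let $Y=T$. Represent $M\sim F$ as a non-increasing function of a uniform variable $U_0$ on $(0,1)$.

A subject is of type $l\ge1$ if $a/n_l<U_0<2a/n_l$. Such a subject has $M>m_l$. Place $m_l$ of its events independently and uniformly on $I_l$. This contributes $c_l1_{I_l}$ to the rate.

Let $f=\lambda_0-\sum_lc_l1_{I_l}$ on $\mathcal U$, so that $f\ge\lambda_0/2$. A subject is of type $0$ if $U_0$ lies in a fixed subinterval of $(P(M\ge1)/2,\,P(M\ge1))$ of length $\int_{\mathcal U}f$. Place one of its events in $\mathcal U$, with density proportional to $f$.

Place all remaining events of all subjects independently outside $\mathcal U$, with density proportional to $\lambda$. Their expected number is $EM-\lambda_0|\mathcal U|$, which is the integral of $\lambda$ outside $\mathcal U$. The process therefore has distinct events, count distribution $F$ and rate exactly $\lambda$.

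**Behaviour at $t_0$.** Take $n=n_l$. Let $\Omega_l$ be the event that the sample contains no subject of type $j\ge l$. Then

$$
P(\Omega_l^c)\le\sum_{j\ge l}an_l/n_j\le2a .
$$

Let $X^0$ be the contribution of type $0$ to $X(t_0)$. On $\Omega_l$ we have $X_i(t_0)=X_i^0$ and $A_i(t_0)=|X_i^0|$ for all $i$. The types absent from the sample still contribute to the mean:

$$
n\{EX(t_0)-EX^0\}\ge a\kappa m_l-Can_l\sum_{j>l}m_j/n_j=(1-o(1))\,a\kappa m_l .
$$

The variable $X^0$ is bounded, with $E(X^0)^2\sim h\lambda_0\int K^2$ and $EX^0=O(h)$. By lemma 2, on $\Omega_l$,

$$
Z_n(t_0)\le\xi_l-(\Lambda+o_p(1))\frac{\beta_n}{\sqrt{nh}},\qquad\Lambda=\frac{a\kappa}{(\lambda_0\int K^2)^{1/2}}, \tag{22}
$$

where $\xi_l$ is asymptotically standard normal. For fixed $a$, the constant $\Lambda$ can be made arbitrarily large by taking $\lambda_0$ small.

For theorem 2(b), (22) gives

$$
\limsup_lP(|Z_{n_l}(t_0)|\le z)\le2a+\Phi(z-\Lambda).
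$$

This is below $\varepsilon$ for suitable $a$ and $\lambda_0$.

**The bootstrap critical value.** For theorem 3(b) it remains to bound $q_n^*$. There is no censoring, so $Z_n^*=S^*/V$. On $\Omega_l$, each subject has at most $\log n$ events in $\mathcal U$. For large $l$, only events in $\mathcal U$ enter the statistics on $\mathcal T$.

Take a net of mesh $n^{-4}$ in $\mathcal T$. Since $f\ge\lambda_0/2$, lemma 3 applied to the type $0$ contributions gives $\inf_{\mathcal T}V\ge c\sqrt{nh}$ with probability tending to one. On $\Omega_l$, Bernstein's inequality under $P^*$ with $x=5\log n$ gives

$$
|S^*(t)|\le V(t)\sqrt{10\log n}+C(\log n)^2
$$

at all net points, with conditional probability $1-O(1/n)$. By (12), the error off the net is negligible. Hence $q_n^*\le4\sqrt{\log n}$ on $\Omega_l$, apart from an event of vanishing probability.

Choose $a<\varepsilon/2$, and then $\lambda_0$ so that $\Lambda>5$. By (22), $D_n>q_n^*$ on $\Omega_l$, again apart from an event of vanishing probability. Thus $\limsup_lP(D_{n_l}\le q_{n_l}^*)\le2a<\varepsilon$. ∎
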